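# Optimal Lower Bounds of Any Order from a Single Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we give a short proof of the result of Leisink and Kappen that the variational parameters in their lower bounds on the partition function can be optimized analytically at every order. We write the bound as a sum with positive weights that do not depend on the parameters. Each term is largest when one particular parameter takes one particular value, so the global optimum can be read off without differentiating the bound with respect to any parameter. The same formula shows that the optimized bounds are the partial sums of one positive series, whose sum is the partition function.

## 1 INTRODUCTION

The mean field bound on a partition function is obtained by replacing the exponential function by a tangent line. In (Leisink and Kappen, 2001) the tangent was generalized to polynomials of any odd order, and the third order bound was worked out. In (Leisink and Kappen, 2002) the general case was solved: the best variational parameters can be computed one after another by explicit quotients, and the resulting bounds improve with the order and converge to the exact value. This is the theorem we reprove.

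The only proof for general order that we know is the original one. It differentiates a recursion for the polynomial coefficients and factorizes the derivative. It then excludes a second family of stationary points and determines the sign of an auxiliary polynomial in an appendix. Successive orders are compared by sending a parameter to $-\infty$. We replace these steps by one identity, equation 11 below, which also gives the value of the optimum and its uniqueness.

The elementary step behind this identity is known. After normalization it is the centered equilibrium transformation of (Pike and Ren, 2014). In (Döbler, 2017) that transformation is given for an arbitrary expansion point and is iterated with the point held at zero. Probabilistic Taylor expansions of this kind go back to (Massey and Whitt, 1993). Our contribution is the observation that moving the expansion point to the current mean at every step solves the variational problem. Since we need the step only for polynomials, we derive it directly and use no result from these articles.

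In section 2 we define the polynomials and show that they are bounds. In section 3 we state and prove the theorem. The remaining sections are not needed for that proof. Section 4 treats the cost of the bounds for Boltzmann machines, section 5 works through an example, and section 6 considers other models.

## 2 THE BOUNDING POLYNOMIALS

Let $K\ge2$ be even and let $\mu_0,\mu_2,\ldots,\mu_{K-2}$ be real numbers. Following (Leisink and Kappen, 2001), we start from $B_0=0$ and define

$$
B_{k+2}''=B_k,\qquad B_{k+2}(\mu_k)=B_{k+2}'(\mu_k)=e^{\mu_k} \tag{1}
$$

for $k=0,2,\ldots,K-2$. Primes denote derivatives with respect to the argument $x$. Thus $B_K$ has degree $K-1$.

For a polynomial $p$, let $T_ap$ be the polynomial whose second derivative is $p$ and whose value and slope vanish at $a$. The map $T_a$ is linear, and equation 1 reads

$$
B_{k+2}=T_{\mu_k}B_k+e^{\mu_k}(1+x-\mu_k). \tag{2}
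$$

Comparing coefficients gives recursion 3 of (Leisink and Kappen, 2002).

We write $f\succ0$ if $f$ is non-negative on the real line and has at most one zero. The following fact will be used twice:

$$
f''\succ0,\quad f(a)=f'(a)=0\quad\Longrightarrow\quad f(x)>0\ \text{ for all }x\ne a. \tag{3}
$$

It holds because $f'$ is strictly increasing, hence negative to the left of $a$ and positive to the right.

The errors $R_k=e^x-B_k$ satisfy $R_0\succ0$, $R_{k+2}''=R_k$ and $R_{k+2}(\mu_k)=R_{k+2}'(\mu_k)=0$. By induction, equation 3 gives for $k=2,4,\ldots,K$

$$
B_k(x)\le e^x,\qquad\text{with equality if and only if } x=\mu_{k-2}. \tag{4}
$$

Note that the condition for equality involves just one parameter, whatever the values of the others.

## 3 THE OPTIMAL BOUND ON THE PARTITION FUNCTION

Let $H$ and $\tilde H$ be real functions on a finite set of states, with partition functions $Z=\sum_{\vec s}e^{H(\vec s)}$ and $\tilde Z=\sum_{\vec s}e^{\tilde H(\vec s)}$. Put $\Delta H=H-\tilde H$, and let $\langle\cdot\rangle$ be the average under $e^{\tilde H}/\tilde Z$. By equation 4, every choice of parameters gives a lower bound

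$$
Z=\tilde Z\,\langle e^{\Delta H}\rangle\ \ge\ \tilde Z\,\langle B_K(\Delta H)\rangle. \tag{5}
$$

If $\Delta H$ is constant, setting $\mu_{K-2}$ equal to that constant makes the bound exact, and the other parameters play no role. From now on we assume that $\Delta H$ is not constant.

We prove the following statement. *The right hand side of equation 5 attains its global maximum $Z_K$ at exactly one point. This point is found for $i=K-2,K-4,\ldots,0$, in that order, from*

$$
\mu_i=-\frac{\langle X_i(\Delta H)\rangle}{\langle Y_i(\Delta H)\rangle},\qquad
X_i=T_{\mu_{K-2}}\cdots T_{\mu_{i+2}}\,x,\qquad
Y_i=-T_{\mu_{K-2}}\cdots T_{\mu_{i+2}}\,1, \tag{6}
$$

*where all denominators are negative. Moreover, $Z_2<Z_4<\cdots$ and $Z_K\to Z$.*

An empty product of operators is the identity. The polynomials $X_i$ and $Y_i$ are those of (Leisink and Kappen, 2002), where they are defined by running the coefficient recursion without its exponential terms, starting from $x$ and $-1$.

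Call a linear functional $L$ on polynomials *positive* if $L(p)>0$ whenever $p\succ0$. Since $\Delta H$ takes at least two values, the functional

$$
L_0(p)=\langle p(\Delta H)\rangle \tag{7}
$$

is positive. Given a positive $L_j$, we define its mass, its mean and its successor by

$$
c_j=L_j(1)>0,\qquad a_j=\frac{L_j(x)}{c_j},\qquad L_{j+1}(p)=L_j(T_{a_j}p). \tag{8}
$$

By equation 3, $p\succ0$ implies $T_{a_j}p\succ0$. Hence $L_{j+1}$ is positive and the construction continues. The numbers $c_j$ and $a_j$ depend neither on $K$ nor on the variational parameters.

Every polynomial is the sum of its tangent at $a_j$ and a remainder:

$$
p=p(a_j)+p'(a_j)(x-a_j)+T_{a_j}p''. \tag{9}
$$

When we apply $L_j$, the middle term vanishes because $a_j$ is the mean. This leaves

$$
L_j(p)=c_j\,p(a_j)+L_{j+1}(p''). \tag{10}
$$

Now start with $L_0(B_K)$ and use equation 10 repeatedly. Each step replaces $B_k$ by $B_k''=B_{k-2}$, until we reach $B_0=0$. Therefore, for all values of the parameters,

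$$
\boxed{\ \langle B_K(\Delta H)\rangle=\sum_{j=0}^{K/2-1}c_j\,B_{K-2j}(a_j)\ } \tag{11}
$$

By equation 4, term $j$ is at most $c_je^{a_j}$, with equality exactly when $\mu_{K-2-2j}=a_j$. These conditions concern different parameters, so they can be met together, and they fix every parameter. The unique global maximum is thus

$$
\mu^{\rm opt}_{K-2-2j}=a_j,\qquad Z_K=\tilde Z\sum_{j=0}^{K/2-1}c_je^{a_j}. \tag{12}
$$

This is the rule in equation 6. Indeed, $L_j(p)=L_0(T_{a_0}\cdots T_{a_{j-1}}p)$ by definition, so for $i=K-2-2j$ we have $\langle X_i(\Delta H)\rangle=c_ja_j$ and $\langle Y_i(\Delta H)\rangle=-c_j<0$.

The bounds increase strictly with $K$, since all terms in equation 12 are positive. Finally, as noted in (Leisink and Kappen, 2002), setting all parameters to zero turns $B_K$ into the Taylor polynomial of $e^x$. The optimum is at least as good as this choice, so with $D=\max|\Delta H|$ we have

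$$
0\le Z-Z_K\le\tilde Z\,e^D\frac{D^K}{K!}\ \longrightarrow\ 0. \tag{13}
$$

This completes the proof.

The proof also provides an algorithm. Put $u_{j,n}=L_j(x^n)$, so that $u_{0,n}=\langle\Delta H^n\rangle$. Equation 10 with $p=x^{n+2}$ gives

$$
c_j=u_{j,0},\qquad a_j=\frac{u_{j,1}}{u_{j,0}},\qquad
u_{j+1,n}=\frac{u_{j,n+2}-c_ja_j^{\,n+2}}{(n+2)(n+1)}. \tag{14}
$$

Hence $Z_K/\tilde Z$ follows from the first $K-1$ moments in $\mathcal O(K^2)$ operations, and the polynomial $B_K$ never has to be constructed.

## 4 BOLTZMANN MACHINES

In (Leisink and Kappen, 2002) the moments for a Boltzmann machine with $N$ neurons are expanded in graphs, and the ninth order bound is found to cost $\mathcal O(N^4)$ operations. For completeness we derive this, keeping their graphical method.

Let $H=\frac12\sum_{ij}w_{ij}s_is_j+\sum_i\theta_is_i$, where $s_i=\pm1$ and $w$ is symmetric with zero diagonal. Take $\tilde H=\sum_ih_is_i+\text{constant}$, where $h$ is a given solution of the mean field equations $h_i=\theta_i+\sum_jw_{ij}m_j$ with $m_i=\tanh h_i$. The variables $y_i=s_i-m_i$ are independent under $\langle\cdot\rangle$, and for a suitable constant $\Delta H=\frac12\sum_{ij}w_{ij}y_iy_j$.

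We use the classical expansion of moments in cumulants. Put $\phi_i(t)=\log\langle e^{ty_i}\rangle$ and $\kappa_r(i)=\phi_i^{(r)}(0)$. The average of a product of $2n$ of the $y_i$ is the corresponding derivative of $\exp\sum_i\phi_i(t_i)$ at zero. Each differentiation either brings down a new factor from the exponential or acts on an existing factor with the same index. The terms are therefore labelled by the partitions $P$ of $\{1,\ldots,2n\}$, and

$$
\langle\Delta H^n\rangle=\frac1{2^n}\sum_P\ \sum_{(i_b)_{b\in P}}\ \prod_{b\in P}\kappa_{|b|}(i_b)\ \prod_{r=1}^n w_{i_{b(2r-1)}\,i_{b(2r)}}. \tag{15}
$$

Here $b(r)$ is the block containing $r$, and every $i_b$ runs freely from $1$ to $N$. The cumulants are the 'corrected moments' of Leisink and Kappen.

The number of partitions does not depend on $N$. For each one, draw a node for every block and link two distinct nodes if their indices share a weight. This gives a simple graph with at most $n$ links, in which the indices of any one factor belong to mutually linked nodes.

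Suppose that $d\le3$ and $n<(d+1)(d+2)/2$. Some node has $q\le d$ neighbours, since otherwise there would be at least $d+2$ nodes of degree at least $d+1$, and hence too many links. Summing out its index takes $\mathcal O(N^{q+1})$ operations and produces one factor on its neighbours, which we link to each other. This removes $q$ links and adds at most $q(q-1)/2\le q$. The step can therefore be repeated until no node is left.

The cost is thus $\mathcal O(N^2)$ for $n\le2$, $\mathcal O(N^3)$ for $n\le5$ and $\mathcal O(N^4)$ for $n\le9$. These are the exponents tabulated by Leisink and Kappen. We do not claim their further estimate of about $\sqrt{2n}$ for the exponent at large $n$. The cost of elimination is governed by treewidth, which can grow linearly with the number of links (Grohe and Marx, 2009). This has no bearing on section 3.

## 5 A WORKED EXAMPLE

Let $v_2$ and $v_3$ be the second and third central moments of $\Delta H$. Since $T_a1=(x-a)^2/2$ and $T_a(x-a)=(x-a)^3/6$, equation 8 gives $c_0=1$, $a_0=\langle\Delta H\rangle$, $c_1=v_2/2$ and $a_1=a_0+v_3/(3v_2)$. Hence

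$$
Z_4=\tilde Z\,e^{\langle\Delta H\rangle}\Big(1+\tfrac12v_2\,e^{v_3/(3v_2)}\Big), \tag{16}
$$

which recovers the third order bound of (Leisink and Kappen, 2001).

For a higher order, take three neurons with all weights equal to $w\neq0$, zero thresholds and $\tilde H=0$. Then $\Delta H$ equals $3w$ with probability $1/4$ and $-w$ otherwise. Its moments of order zero to five are $1,\ 0,\ 3w^2,\ 6w^3,\ 21w^4,\ 60w^5$, and equation 14 yields

$$
\frac Z8=\frac{e^{3w}+3e^{-w}}4=1+\frac32w^2e^{2w/3}+\frac{13}{24}w^4e^{92w/117}+\cdots \tag{17}
$$

For $w=1/2$ the bounds on $Z/8$ of order one, three and five are $1$, $1.5234$ and $1.5735$. The exact value, to the same precision, is $1.5753$.

## 6 EXTENSION TO OTHER MODELS

Section 3 uses no structure of $H$ or $\tilde H$, so it covers Markov networks with arbitrary potentials. Even the finiteness of the state space can be dropped, provided that $\tilde Z$ and $\langle|\Delta H|^{K-1}\rangle$ are finite. In that case $L_j$ is defined on polynomials of degree at most $K-1-2j$, which is all that equations 11 and 12 require. If $\langle e^{|\Delta H|}\rangle$ is finite, dominated convergence for the Taylor polynomials again gives $Z_K\to Z$.

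For latent variable models, (Bamler et al., 2019) use as a bound the odd order Taylor polynomial around one adjustable point. This is the case of equation 1 in which all parameters are equal. For the same order and the same variational distribution, equation 12 is therefore at least as tight, and it needs the same moments.

### References

Bamler, R., Zhang, C., Opper, M., and Mandt, S. (2019). Tightening bounds for variational inference by revisiting perturbation theory. arXiv:1910.00069.

Döbler, C. (2017). Distributional transformations without orthogonality relations. *Journal of Theoretical Probability*, 30. arXiv:1312.6093.

Grohe, M. and Marx, D. (2009). On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99.

Leisink, M. A. R. and Kappen, H. J. (2001). A tighter bound for graphical models. *Neural Computation*, 13:2149–2171.

Leisink, M. A. R. and Kappen, H. J. (2002). General lower bounds based on computer generated higher order expansions. In *Uncertainty in Artificial Intelligence*. arXiv:1301.0581.

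Massey, W. A. and Whitt, W. (1993). A probabilistic generalization of Taylor's theorem. *Statistics & Probability Letters*, 16.

Pike, J. and Ren, H. (2014). Stein's method and the Laplace distribution. *ALEA*, 11. arXiv:1210.5775.
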